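# Nested momentum for superiorized block accelerated cyclic subgradient methods: rates in fixed dimension without regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbasi and Nikazad proved that the block accelerated cyclic subgradient projections method for a consistent convex system in $\mathbb R^n$ converges under summable perturbations. We show that its residual can decay almost as slowly as $k^{-1/2}$. We then modify the method by skipping weakly violated constraints and adding momentum from earlier iterates. The overhead per iteration is one evaluation of the constraints and $O(n)$ operations. Under the same hypotheses the modified method converges, and its best residual after $k$ iterations is $O(k^{-1}\log^{12n+1}k)$. For this method the power of $k$ cannot be improved. If the perturbations decay geometrically, the best residual decays faster than every power of $k$, and so does the distance to the limit when the data are semialgebraic. If the perturbation tails are $O(1/k)$, one stored iterate already gives an exponent above $1/2$. The constants are large and depend on $n$.

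**Keywords.** Convex feasibility problem; Cyclic subgradient projections method; Momentum; Rate of convergence; Superiorization.

## 1. Introduction

Let $g_1,\dots,g_m:\mathbb R^n\to[0,\infty)$ be convex, and let $Q\subseteq\mathbb R^n$ be closed and convex. We consider the convex feasibility problem of finding a point in
$$S=\{x\in Q\mid g_1(x)=\dots=g_m(x)=0\},\tag{1.1}$$
which is assumed nonempty throughout. We call $g=\max_i g_i$ the residual. For a sequence $\{x^k\}$ we write $g_k^*=\min_{j\le k}g(x^j)$.

The cyclic subgradient projections method [11] treats the equations one at a time. Its accelerated form (ACSP) [20], based on an idea of De Pierro, extrapolates the displacement of a whole sweep; see also [10]. Abbasi and Nikazad [1] applied this extrapolation block by block and studied
$$x^{k+1}=U(x^k+e^k),\qquad e^k=\bar\beta_k\bar v^k,\qquad U=P_QT_p\cdots P_QT_1.\tag{1.2}$$
In the superiorization methodology [9, 4], the perturbations $e^k$ serve to lower an objective function. The main result of [1], Theorem 2.2, states that (1.2) converges to a point of $S$ if $\{\bar\beta_k\}$ is positive and summable and $\{\bar v^k\}$ is bounded. It gives no rate.

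Rates are known under further hypotheses. Bounded linear regularity gives linear convergence of extrapolated methods [2], and [3] studies how perturbations affect such rates for string-averaging projections. Hölder regularity gives polynomial rates for projection methods, in particular for semialgebraic sets [7, 8, 17]. Without regularity, the standard argument yields only $g_k^*=o(k^{-1/2})$. Example 3.1 shows that this exponent cannot be raised for (1.2), even in the plane and without perturbations.

In this paper we study
$$x^{k+1}=U_{\theta g(x^k)}(x^k+e^k+w^k).\tag{1.3}$$
Here $U_\gamma$ is the operator $U$ with violations of size at most $\gamma$ skipped. The momentum $w^k$ is either zero or the displacement produced by the algorithm since an earlier iterate. Iteration (1.2) is the case $\theta=0$, $w^k=0$. We prove convergence under the hypotheses of [1]. For $0<\theta<1$ and explicit schedules for the momentum, Theorem 2.3 also gives the following rates.

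| Perturbations | Stored past iterates | Bound on $g_k^*$ |
|---|---|---|
| summable | at most $\min\{3n,1+\log_2k\}$ | $O(k^{-1}\log^{12n+1}k)$ |
| geometrically decaying | at most $\min\{3n,1+\log_2k\}$ | $O(\exp(-k^{1/(13n)}))$ |
| tails of order $1/k$ | one | $O(k^{-s})$ for all $s<\frac{n+1}{2n+1}$ |

The second row covers the choice $\bar\beta_k=0.99^k$ made in [1]. For semialgebraic data, that bound also holds for the distance of the last iterate to the limit. The algorithm uses no Lipschitz constant, error bound or target accuracy.

Some dependence on $n$ is unavoidable, because dimension-free guarantees cannot beat the order $k^{-1/2}$ [19]. Cutting-plane methods [19], including the recursive low-memory methods of [5], already need only polylogarithmically many oracle calls in fixed dimension, and we do not improve their counts. They start from a bounded localization region, and their points may move away from the solutions. Iteration (1.3) remains a row-action method that forms no matrix and, apart from the perturbations, never increases the distance to any solution.

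Several ingredients have precedents. Threshold controls appear in [16], and extrapolation through two points of a ravine goes back to [13]. Chubanov [12] aggregates relaxation steps recursively, and [15] runs progress tests on dyadic windows for smooth problems. Our comparison of directions at different scales is in the spirit of the length estimates for descent curves in [18].

### 1.1. Organization

Subsection 1.2 collects the facts that we use. Section 2 defines (1.3), estimates one cycle and one run of iterations, and ends with the main theorem. Section 3 gives two examples on the sharpness of the exponents.

### 1.2. Preliminaries

Subgradients of finite convex functions on $\mathbb R^n$ are bounded on bounded sets. For $y\in Q$ we have $\|P_Qx-y\|^2\le\|x-y\|^2-\|P_Qx-x\|^2$.

By John's theorem [14], every nonempty compact convex set $Z\subset\mathbb R^n$ satisfies $o+\mathcal E\subseteq Z\subseteq o+n\mathcal E$ for a point $o$ and a possibly degenerate ellipsoid $\mathcal E$ centered at zero.

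If $Q$ and the $g_i$ are semialgebraic and $\Omega$ is a closed ball, the Łojasiewicz inequality [6, Corollary 2.6.7] gives $\kappa,\alpha>0$ with
$$\operatorname{dist}(x,S)\le\kappa g(x)^\alpha\qquad(x\in Q\cap\Omega).\tag{1.4}$$

The next lemma is a standard variant of Rankin's bound [21].

**Lemma 1.1.** *If $D$ unit vectors in $\mathbb R^n$ have pairwise inner products at most $\chi=1/(3n)$, then $D<3n$.*

*Proof.* The Gram matrix $G$ is positive semidefinite, has trace $D$ and has rank at most $n$. Hence $\sum G_{ij}\ge0$ and $\sum G_{ij}^2\ge D^2/n$. Since $(G_{ij}+1)(G_{ij}-\chi)\le0$ for $i\ne j$,
$$D^2(1/n-\chi)\le\sum_{i,j}(G_{ij}+1)(G_{ij}-\chi)\le2D(1-\chi).$$
Thus $D\le3n(1-\chi)$. □

## 2. Main Results

We begin with one cycle. Let $B_j=\{i_1^j,\dots,i_{\ell_j}^j\}$, $j=1,\dots,p$, be ordered blocks that cover $\{1,\dots,m\}$. Fix $\lambda\in(0,1)$ and put
$$M=\ell_1+\dots+\ell_p,\qquad c=2\sqrt{M/(\lambda(1-\lambda))}\ge4.$$
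Given $\gamma\ge0$, the sweep through $B_j$ starts from $y^0=x$ and sets
$$y^r=y^{r-1}-d^r,\qquad d^r=\begin{cases}g_i(y^{r-1})\,s/\|s\|^2,&g_i(y^{r-1})>\gamma,\\0,&\text{otherwise},\end{cases}$$
where $i=i_r^j$ and $s$ is any subgradient of $g_i$ at $y^{r-1}$. With $v=\sum_rd^r$ and $\tilde\beta=\sum_r\|d^r\|^2$, let
$$T_j(x)=x-\lambda\frac{\|v\|^2+\tilde\beta}{\|v\|^2}\,v,\tag{2.1}$$
and let $T_j(x)=x$ if $v=0$. Put $U_\gamma=P_QT_p\cdots P_QT_1$. Then $U_0$ is the operator of [1].

Writing $x_1=x$ and $x_{j+1}=P_QT_j(x_j)$, we define the *gain* of the cycle by
$$\tau=\sum_{j=1}^p\Big(\frac{1-\lambda}{\lambda}\|T_j(x_j)-x_j\|^2+\|x_{j+1}-T_j(x_j)\|^2\Big).$$

**Lemma 2.1.** *Let $x^+=U_\gamma(x)$ and $z\in S$.*

1. *We have $\|x^+-z\|^2\le\|x-z\|^2-\tau$, and all points of the cycle lie in the closed ball of radius $\|x-z\|$ about $z$.*
2. *If $\gamma>0$ and $y\in Q$, then $\|x^+-y\|^2\le\|x-y\|^2-\tau+\dfrac{2\tau g(y)}{(1-\lambda)\gamma}$.*
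3. *We have $\|x^+-x\|\le c\sqrt\tau$. If $L$ bounds the subgradients of all $g_i$ on the ball in (1), then $g(x)\le\gamma+Lc\sqrt\tau$.*

*Proof.* Take $y=z$ and $\rho=0$ for (1), and $\rho=g(y)/\gamma$ for (2). Consider one block, with input $x$. The subgradient inequality gives $\langle d^r,y^{r-1}-y\rangle\ge(1-\rho)\|d^r\|^2$, so
$$\|y^r-y\|^2\le\|y^{r-1}-y\|^2-(1-2\rho)\|d^r\|^2.$$
Summing over $r$, we obtain
$$2\langle v,x-y\rangle\ge\|v\|^2+(1-2\rho)\tilde\beta\ge(1-2\rho)(\|v\|^2+\tilde\beta).$$
The case $y=z$ shows that $v=0$ forces $\tilde\beta=0$. Substitution in (2.1) gives
$$\|T_j(x)-y\|^2\le\|x-y\|^2-\frac{1-\lambda-2\rho}{\lambda}\|T_j(x)-x\|^2.$$
Adding the projection inequalities and summing over the blocks proves (1) and (2).

For (3), note that $\|T_j(x)-x\|\ge2\lambda\tilde\beta^{1/2}$. The cycle has at most $3M$ moves, namely the inner steps, the extrapolations and the projections. Their squared lengths sum to at most $5\tau/(4\lambda(1-\lambda))$, so their lengths sum to at most $c\sqrt\tau$. When the index $i$ is visited, $g_i(y^{r-1})\le\gamma+L\|d^r\|$. Also $g_i(x)\le g_i(y^{r-1})+L\|x-y^{r-1}\|$, where $x$ is now the input of the cycle. This proves (3). □

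We next define the momentum. Fix $\theta\in[0,1)$. The iterations are grouped into consecutive *runs*. A run has an integer base $N\ge1$, an integer depth $D\ge1$ and a parameter $\eta\in(0,1/4]$, and it consists of $K=N^D$ iterations. When discussing a single run, we number its iterations $i=0,\dots,K-1$. Its final point $x^K$ starts the next run. Put
$$E_i=e^0+\dots+e^{i-1},\qquad \xi^i=x^i-E_i.$$

A *window of level* $l\in\{1,\dots,D\}$ is an open interval of integers $(b,b+N^l)\subseteq(0,K)$ with $N^l\mid b$. An index $0<i<K$ has *level* $l$ if $N^{l-1}\mid i$ and $N^l\nmid i$. It lies in exactly one window $I(i)$ of its own level. If $j\in I(i)$, then the level of $j$ is at most that of $i$, and $I(j)\subseteq I(i)$.

The *rank* of $i$ is $\lfloor\log_2g(x^i)\rfloor$, or $-\infty$ if $g(x^i)=0$. A *record* of a window is an index whose rank is smaller than the ranks of all earlier indices of that window. The *anchor* $a(i)$ is the last record of $I(i)$ not exceeding $i$.

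The run maintains scalars $t_i$, with $t_0=0$. For $i>0$ let
$$u^i=\xi^i-\xi^{a(i)},\qquad \Delta_i=t_i-t_{a(i)},$$
and call $i$ *active* if
$$\|u^i\|^2+c^2\|E_{i+1}\|^2\le\eta\Delta_i.\tag{2.2}$$
The index $0$ is inactive. For active $i$ put $w^i=u^i$ and $\omega_i=\Delta_i-2\|u^i\|^2$. For inactive $i$ put $w^i=0$ and $\omega_i=0$. Compute $x^{i+1}$ from (1.3), let $\tau_i$ be the gain of this cycle, and set
$$h^i=x^{i+1}-(x^i+e^i+w^i),\qquad t_{i+1}=t_i+\omega_i+\tau_i+2\langle h^i,E_{i+1}\rangle.$$

**Remark 2.1.** The momentum step is an extrapolation of the type (2.1), applied to the block of all iterations since the anchor. One anchor per level is stored, and the levels with $N^l>i$ share theirs. Hence at most $\min\{D,1+\log_2k\}$ past iterates are kept at iteration $k\ge1$. Runs with $N=1$ have no momentum.

From now on we assume $\sum_k\|e^k\|<\infty$. Fix $z\in S$ and put $R=\|x^0-z\|+\sum_k\|e^k\|$, where $x^0$ is the initial point of the whole sequence. Let $\Omega$ be the closed ball of radius $R$ about $z$, and let $L>0$ bound the subgradients of all $g_i$ on $\Omega$.

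Within a run, define $F_i(y)=\|\xi^i-y\|^2+t_i$. For active $i$, the parallelogram law gives
$$\|\xi^i+w^i-y\|^2-\|\xi^i-y\|^2+\omega_i=F_i(y)-F_{a(i)}(y).\tag{2.3}$$
Since $\xi^{i+1}=\xi^i+w^i+h^i$ and $x^i+e^i=\xi^i+E_{i+1}$, it follows that
$$F_{i+1}(y)-F_i(y)=\Big[\|x^{i+1}-y\|^2-\|x^i+e^i+w^i-y\|^2+\tau_i\Big]+\big(F_i(y)-F_{a(i)}(y)\big),\tag{2.4}$$
where the last term is omitted for inactive $i$.

**Theorem 2.1.** *For every $y\in S$, the numbers $F_i(y)$ are nonincreasing within each run, and*
$$\|x^{i+1}-y\|^2\le\|x^i+e^i-y\|^2-\|w^i\|^2-\tau_i.\tag{2.5}$$
*All points of the algorithm lie in $\Omega$, and*
$$(1-\theta)g(x^i)\le L\big(\|e^i\|+\|w^i\|+c\sqrt{\tau_i}\big).\tag{2.6}$$

*Proof.* The bracket in (2.4) is nonpositive by Lemma 2.1(1), so the first claim follows by induction. For active $i$, (2.3) and (2.2) then give
$$\begin{aligned}\|x^i+e^i+w^i-y\|^2-\|x^i+e^i-y\|^2&\le-\omega_i+2\langle u^i,E_{i+1}\rangle\\&\le-\Delta_i+3\|u^i\|^2+\|E_{i+1}\|^2\le-\|u^i\|^2.\end{aligned}$$
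With Lemma 2.1(1), this yields (2.5) and the inclusion in $\Omega$. Inequality (2.6) follows from Lemma 2.1(3), applied at $x^i+e^i+w^i$. □

We now study a run on which the residual stays large. Let $\theta>0$ and put
$$A=\frac{12}{\theta(1-\lambda)},\qquad \beta=\sum_{i<K}\|e^i\|,\qquad R_0=\operatorname{dist}(x^0,S)+\beta\le R,$$
where $x^0$ is the first point of the run. For $\mu,\Lambda>0$ and $\varepsilon=4cL\mu/(1-\theta)$, consider the hypothesis
$$g(x^i)>\varepsilon\ \ (0\le i<K),\qquad c\beta\le\mu,\qquad R_0\le2^\Lambda\mu,\qquad 16D\Lambda\eta\le1.\tag{H}$$
By Theorem 2.1, $g(x^i)\le LR_0$ and $t_i\le R_0^2\le4^\Lambda\mu^2$. Since $\varepsilon\ge16L\mu$, all residuals $g(x^i)$ with $i<K$ lie in $(\varepsilon,2^{\Lambda-4}\varepsilon]$. Thus $\Lambda>4$, and every window has at most $\Lambda-2$ records.

Write $\pi_i=t_{i+1}-t_i$. Let $m_0=g(x^0)$, and for $i>0$ let $m_i=\min\{g(x^j)\mid j\in I(i),\ j\le i\}$.

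**Lemma 2.2.** *Assume (H), and let $0\le i<K$. Then $\pi_i\ge\mu^2$. Moreover, $\pi_i\ge\tau_i/3$ if $i$ is inactive, and $\pi_i\ge(1-2\eta)\Delta_i+\tau_i/3$ if $i$ is active. For all $y\in Q$,*
$$F_{i+1}(y)-F_i(y)\le A\,\frac{g(y)}{m_i}\,\pi_i.\tag{2.7}$$

*Proof.* By (2.6) and (H), $3\mu\le\|w^i\|/c+\sqrt{\tau_i}$. Recall that $\|h^i\|\le c\sqrt{\tau_i}$.

If $i$ is inactive, then $\tau_i\ge9\mu^2$ and $2|\langle h^i,E_{i+1}\rangle|\le2\mu\sqrt{\tau_i}\le2\tau_i/3$. So $\pi_i\ge\tau_i/3\ge\mu^2$.

If $i$ is active, then $2|\langle h^i,E_{i+1}\rangle|\le\tau_i/2+2c^2\|E_{i+1}\|^2$. Hence (2.2) gives
$$\pi_i\ge(1-2\eta)\Delta_i+\tau_i/2\ge\tfrac14\big(\sqrt{\Delta_i}+\sqrt{\tau_i}\big)^2\ge\mu^2.$$

To prove (2.7), let $\nu_i=0$ for inactive $i$. For active $i$, let $\nu_i=1+\max\{\nu_j\mid a(i)\le j<i\}$, where $\max\emptyset=0$. We claim that
$$F_{i+1}(y)-F_i(y)\le\frac A2(1-2\eta)^{-\nu_i}\frac{g(y)}{m_i}\pi_i.\tag{2.8}$$
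By Lemma 2.1(2), the bracket in (2.4) is at most
$$\frac A2\cdot\frac{g(y)}{g(x^i)}\cdot\frac{\tau_i}{3}.\tag{2.9}$$
This settles inactive indices. If $i$ is active, then $m_j\ge m_i$ for $a(i)\le j<i$. By induction,
$$F_i(y)-F_{a(i)}(y)\le\frac A2(1-2\eta)^{1-\nu_i}\frac{g(y)}{m_i}\Delta_i.$$
Adding (2.9) and using the lower bound for $\pi_i$ proves (2.8).

The number $\nu_i$ is the length of a chain of active indices $i=i_1>i_2>\cdots$ with $i_{s+1}\ge a(i_s)$. Levels do not increase along this chain. Two consecutive members of equal level have the same window and the same anchor, so
$$\Delta_{i_s}\ge\Delta_{i_{s+1}}+\pi_{i_{s+1}}\ge\max\{\tfrac32\Delta_{i_{s+1}},\mu^2\}.$$
As $\Delta_{i_s}\le4^\Lambda\mu^2$, each level contributes at most $2+\Lambda\log_{3/2}4\le4\Lambda$ members. Therefore $\nu_i\le4D\Lambda$, and $(1-2\eta)^{\nu_i}\ge1-8D\Lambda\eta\ge1/2$. Now (2.7) follows from (2.8). □

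For an index $i$ of level $l$, write $i^+=i+N^{l-1}$.

**Lemma 2.3.** *Assume (H). Let $0<\delta\le\eta/2$ and $N\ge3\Lambda^2/\delta$. Every window $I$ contains an inactive index $i$ of the same level as $I$ such that $i^+\in I$, $a(i^+)=a(i)$ and*
$$\mu^2\le t_{i^+}-t_i\le\delta\Delta_i,\qquad \|u^i\|^2\ge\eta\Delta_i/2.\tag{2.10}$$

*Proof.* The $N-1$ indices of $I$ that have its level split into at most $\Lambda-2$ consecutive groups, each with a common anchor. Suppose that $t_{i^+}-t_i>\delta\Delta_i$ whenever $i$ and $i^+$ belong to one group. Then $\Delta_{i^+}\ge\max\{(1+\delta)\Delta_i,\mu^2\}$ for all such pairs. Since $\log_2(1+\delta)\ge\delta$, a group has at most $2+2\Lambda/\delta\le3\Lambda/\delta$ members. This gives $N-1\le3\Lambda(\Lambda-2)/\delta$, a contradiction.

Hence some pair in one group satisfies the first part of (2.10). Its index $i$ is inactive, since otherwise $\pi_i\ge\Delta_i/2>\delta\Delta_i$. The failure of (2.2) gives $\|u^i\|^2>\eta\Delta_i-\mu^2\ge(\eta-\delta)\Delta_i$. □

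We call such an index *quiet*. The next proof shows that quiet indices in nested windows have nearly obtuse displacements. This limits the possible depth of the nesting.

**Theorem 2.2.** *Let $\theta\in(0,1)$. Every run with $D=3n$ and $\eta=N^{-1/4}/4$ satisfies*
$$\min_{0\le i<K}g(x^i)\le\frac{4cL}{1-\theta}\max\Big\{R_0\,2^{-N^{1/4}/(63nA)},\ c\beta\Big\}.\tag{2.11}$$

*Proof.* Put $\Lambda=N^{1/4}/(63nA)$ and $\mu=\max\{R_02^{-\Lambda},c\beta\}$. If $\mu=0$, then $x^0\in S$. Otherwise, suppose that (2.11) fails. Then (H) holds.

We first bound displacements. Let $a$ be a record of a window $I$, and let $a\le j\le j'$ with $j'\in I$. Suppose that no record of $I$ lies strictly between $a$ and $j'$. Then $m_i>g(x^a)/2$ for $a\le i<j'$. Also $x^a\in Q$, because $a\ge1$. Summing (2.7) with $y=x^a$ gives
$$\|\xi^{j'}-x^a\|^2\le\|\xi^j-x^a\|^2+(2A-1)(t_{j'}-t_j).\tag{2.12}$$
Take $j=a$. Since $\|\xi^a-x^a\|\le\mu$, $\pi_a\ge\mu^2$ and $A\ge12$, we obtain
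$$\|\xi^{j'}-\xi^a\|\le2\sqrt{A(t_{j'}-t_a)}.$$
For an inactive index $i\ge1$, the bound (2.9) with $y=x^i$ gives $\|\xi^{i+1}-\xi^i\|\le2\sqrt{A\pi_i}$ in the same way.

Let $i\ge1$ be inactive and of level at least two, so that $(i,i^+)$ is a window. For $j$ in this window, split the interval from $i$ to $j$ at the records of the window. There are at most $\Lambda$ pieces. The last two bounds and the Cauchy–Schwarz inequality yield
$$\|\xi^j-\xi^i\|\le2\sqrt{A\Lambda(t_{i^+}-t_i)}.\tag{2.13}$$

Now set $\delta=(\eta/(9nA))^2$. Then $3\Lambda^2/\delta=3888N/63^2\le N$, so Lemma 2.3 applies. Choose a quiet index $i_D$ in $(0,K)$. For $l=D,\dots,2$, choose a quiet index $i_{l-1}$ in the window $(i_l,i_l^+)$.

Fix $l'<l$ and put $i=i_l$, $i'=i_{l'}$. Denote their anchors by $a,a'$, their displacements by $u,u'$, and the numbers $\Delta_i,\Delta_{i'}$ by $\Delta,\Delta'$. Then $i<a'<i'<i^+$, and hence $\Delta'\le\delta\Delta$.

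Because $a(i^+)=a$, we may apply (2.12) with $j=a'$ and $j'=i'$. Expanding the square gives
$$\langle u',\xi^{a'}-x^a\rangle\le A\Delta'.$$
By (2.13) and (2.10),
$$\|u-(\xi^{a'}-x^a)\|\le\|\xi^i-\xi^{a'}\|+\mu\le3\sqrt{A\Lambda\delta\Delta}.$$
The lower bounds for $\|u\|$ and $\|u'\|$ in (2.10), together with $\Lambda\le1/(16\eta)$, now give
$$\frac{\langle u,u'\rangle}{\|u\|\,\|u'\|}\le\frac{2A\sqrt\delta}{\eta}+3\sqrt{\frac{2A\Lambda\delta}{\eta}}\le\frac{3A\sqrt\delta}{\eta}=\frac1{3n}.$$
After normalization, the $3n$ nonzero vectors $u^{i_1},\dots,u^{i_D}$ contradict Lemma 1.1. □

It remains to choose the runs. We use stages $q=1,2,\dots$. For each $j=1,\dots,q$ in turn, stage $q$ performs a *batch* of $2^{(q-j)D}$ runs with base $N=2^j$. Every batch of stage $q$ thus has $2^{qD}$ iterations. We consider two choices:

- **Schedule I:** $D=3n$ and $\eta=N^{-1/4}/4$.
- **Schedule II:** $D=1$ and $\eta=1/(4q^2)$.

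Our main theorem follows. Its first part, with $\theta=0$ and $N=1$, is [1, Theorem 2.2].

**Theorem 2.3.** *Let $g_1,\dots,g_m$ be nonnegative convex functions on $\mathbb R^n$, let $Q$ be closed and convex, and suppose that $S\ne\emptyset$. Let $\lambda\in(0,1)$ and $\sum_k\|e^k\|<\infty$, and let $\{x^k\}$ be generated by (1.3) from any starting point.*

1. *For every $\theta\in[0,1)$ and every sequence of runs, $x^k$ converges to a point $x^*\in S$, and $\sum_kg(x^k)^2<\infty$.*
2. *For $\theta\in(0,1)$ and Schedule I,*
$$g_k^*=O\big(k^{-1}\log^{12n+1}k\big).$$
3. *If in (2) also $\|e^k\|=O(\rho^k)$ for some $\rho\in(0,1)$, then*
$$g_k^*=O\big(\exp(-k^{1/(13n)})\big).$$
*If in addition (1.4) holds, as it does for semialgebraic data, then $\|x^k-x^*\|$ satisfies the same bound.*
4. *For $\theta\in(0,1)$ and Schedule II, if $\sum_{j\ge k}\|e^j\|=O(1/k)$, then $g_k^*=O(k^{-s})$ for every $s<(n+1)/(2n+1)$.*

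*Proof.* (1) Put $r_k=\|x^k-z\|+\sum_{j\ge k}\|e^j\|$. By (2.5), $r_{k+1}^2\le r_k^2-\|w^k\|^2-\tau_k$. Hence $\sum_k(\|w^k\|^2+\tau_k)\le R^2$, and (2.6) gives $\sum_kg(x^k)^2<\infty$. The sequence is bounded and lies in $Q$ for $k\ge1$, so it has a cluster point $x^*\in S$. By (2.5),
$$\|x^k-y\|\le\|x^j-y\|+\sum_{i\ge j}\|e^i\|\qquad(y\in S,\ k\ge j).\tag{2.14}$$
Taking $y=x^*$ proves convergence.

For the remaining parts, let $k$ be large and let $q$ be the last stage completed by iteration $k$. Then $2^{qD}\le k\le2(q+1)2^{(q+1)D}$. Consequently, for some $c_1>0$ independent of $k$,
$$2^{qD}\ge2^{(q-1)D}\ge c_1k/\log k.\tag{2.15}$$
Stage $q$ begins after at least $2^{(q-1)D}$ iterations.

(2) Let $N$ be the least power of two with $N^{1/4}\ge63nA\log_2k$. Then $N=O(\log^4k)$, so stage $q$ has a batch with this base. One of its $2^{qD}/N^D$ runs satisfies
$$\beta\le RN^D2^{-qD}=O(k^{-1}\log^{12n+1}k).$$
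Apply Theorem 2.2 to that run.

(3) Apply Theorem 2.2 to the last run of stage $q$, whose base is $2^q$. By (2.15), it contains an index $j$ with $c_1k/\log k\le j\le k$ and
$$g(x^j)=O\big(\exp(-c_2(k/\log k)^{1/(12n)})\big),$$
where $c_2>0$ is independent of $k$. This proves the first bound. By (2.14) with $y=P_Sx^j$,
$$\|x^k-x^*\|\le2\operatorname{dist}(x^j,S)+2\sum_{i\ge j}\|e^i\|.$$
The second bound now follows from (1.4).

(4) We may assume that $R>0$ and $s>0$. Put
$$\mu=Rk^{-s},\qquad \varepsilon=\frac{4cL\mu}{1-\theta},\qquad\Lambda=\log_2k,\qquad s'=\frac{(2n+1)s}{n+1}<1.$$
Suppose that $g_k^*>\varepsilon$. Every run of stage $q$ has $\beta=O(k^{-1}\log k)$, and $\eta$ is of order $\log^{-2}k$. So all these runs satisfy (H) when $k$ is large.

Let $Z=\{y\in Q\cap\Omega\mid g(y)\le\varepsilon/A\}$. By (2.7), for $y\in Z$ the distances $\|\xi^i-y\|$ are nonincreasing within each of these runs. Choose $o+\mathcal E\subseteq Z\subseteq o+n\mathcal E$, and let $\alpha_1\ge\dots\ge\alpha_n\ge0$ be the semiaxes of $\mathcal E$. Put $\rho_0=R$, $\rho_{n+1}=\mu$, and $\rho_j=\max\{\alpha_j,\mu\}$ for $1\le j\le n$. Some $j\in\{0,\dots,n\}$ satisfies
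$$\rho_j/\rho_{j+1}\ge k^{s/(n+1)}.\tag{2.16}$$
Let $\Pi$ be the orthogonal projection onto the span of the axes $j+1,\dots,n$. Then $\Pi\mathcal E$ lies in the ball of radius $\rho_{j+1}$, and $\mathcal E$ contains the ball of radius $\rho_j$ in $\ker\Pi$.

Set $\delta=\eta\mu^2/(6nA\rho_{j+1})^2$, and let $N$ be the least power of two with $N\ge3\Lambda^2/\delta$. Then
$$N=O(\rho_{j+1}^2\mu^{-2}\log^4k)=O(k^{s'}\log^4k),\tag{2.17}$$
so stage $q$ has a batch with this base. In any of its runs, take a quiet index $i$, and write $a=a(i)$, $u=u^i$, $\Delta=\Delta_i$.

By (2.6), Lemma 2.2 and (2.10), we have $(1-\theta)g(x^i)\le2cL\sqrt{\delta\Delta}$. Also $g(x^a)<2g(x^i)$. Thus both residuals are at most $\zeta\varepsilon/A$, where $\zeta=A\sqrt{\delta\Delta}/\mu\ge1$. By convexity, the points $z+(x^i-z)/\zeta$ and $z+(x^a-z)/\zeta$ lie in $Z$. Hence $x^i-x^a\in2n\zeta\mathcal E$, and
$$\|\Pi u\|\le2n\zeta\rho_{j+1}+\beta\le3n\zeta\rho_{j+1}=\tfrac12\sqrt{\eta\Delta}.$$
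Using (2.10) again, we get
$$\|u-\Pi u\|\ge\tfrac12\sqrt{\eta\Delta}\ge\tfrac12\mu\sqrt{\eta/\delta}\ge\rho_{j+1}.$$

The point $y=o-\rho_j(u-\Pi u)/\|u-\Pi u\|$ belongs to $Z$. Expanding $\|\xi^i-y\|^2\le\|\xi^a-y\|^2$ gives
$$\|\xi^i-o\|^2\le\|\xi^a-o\|^2-2\rho_j\rho_{j+1}.$$
Since $o\in Z$ and $x^K=\xi^K+E_K\in\Omega$, the whole run satisfies
$$\|x^K-o\|^2\le\|x^0-o\|^2-2\rho_j\rho_{j+1}+4R\beta.$$
Summing over the $2^q/N$ runs of the batch yields $2^q\le4R^2N/(\rho_j\rho_{j+1})$. By (2.16) and the first bound in (2.17), the right-hand side is $O(k^{s'}\log^4k)$. This contradicts (2.15) for large $k$. Therefore $g_k^*\le\varepsilon=O(k^{-s})$. □

**Remark 2.2.** Suppose that $e^k=0$, $x^0\in Q$, and (1.4) holds with $\alpha=1$ and $\kappa\ge1/L$. By Theorem 2.2, each run with $D=3n$, $\eta=N^{-1/4}/4$ and
$$N\ge\Big(63nA\log_2\frac{8cL\kappa}{1-\theta}\Big)^4$$
halves the distance to $S$. For fixed $n$, the number of cycles per halving is therefore polylogarithmic in $\kappa$. The estimates in [2] are quadratic in the regularity constant, although independent of the dimension.

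## 3. Examples

In both examples $Q=\mathbb R^2$, $m=p=1$, and $\lambda\in(0,1)$ is arbitrary.

### 3.1. The method without momentum

**Example 3.1.** Let $q\ge2$ be an integer and $g(x,y)=|x|^q+|y|$, so that $S=\{0\}$. Apply (1.2) without perturbations, using the subgradients $(qx^{q-1},\pm1)$ for $x>0$. With $\nu=2\lambda/(1+q^2x^{2q-2})$, one iteration gives
$$x_+=x-\nu q x^{q-1}(x^q+|y|),\qquad |y_+|=\big|(1-\nu)|y|-\nu x^q\big|.$$
Put $\rho=\max\{1-\lambda,2\lambda-1\}<1$ and $H=4/(1-\rho)$. For small $x>0$ we have $|1-\nu|\le\rho$. If also $|y|\le Hx^q$, then
$$|y_+|\le(H-2)x^q,\qquad x\big(1-2q(H+1)x^{2q-2}\big)\le x_+\le x.$$
So the region $0<x\le x_0$, $|y|\le Hx^q$ is invariant when $x_0$ is small enough. In this region $x_+^{2-2q}\le x^{2-2q}+C$ for a constant $C$. Starting from $(x_0,0)$, we obtain, for some $c'>0$,
$$\operatorname{dist}((x_k,y_k),S)\ge c'(k+1)^{-1/(2q-2)},\qquad g_k^*\ge c'(k+1)^{-q/(2q-2)}.$$
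The last exponent tends to $1/2$ as $q\to\infty$. On the same problem, Theorem 2.3(3) makes both quantities decay faster than every power of $k$.

### 3.2. The effect of summable perturbations

**Example 3.2.** Let $g(x)=\max\{|x_1|,|x_2|\}$, with subgradients chosen among the signed coordinate vectors. Let $\bar\beta_k=1/((k+2)\log^2(k+2))$ and $g(x^0)\ge\bar\beta_0$. Consider (1.3) with any $\theta$ and any fixed sequence of runs.

The candidate momentum $u^k$, taken as zero at the start of a run, does not depend on $e^k$. We can choose $\bar v^k\in\{-2,0,2\}^2$ so that all coordinates of both $x^k+\bar\beta_k\bar v^k$ and $x^k+u^k+\bar\beta_k\bar v^k$ have modulus at least $\bar\beta_k$. Indeed, in each coordinate, each of these two points excludes at most one of the three values.

A cycle changes at most one coordinate, so $g(x^{k+1})\ge\bar\beta_k$. Hence $g_k^*\ge1/((k+2)\log^2(k+2))$, although the perturbations are summable. Theorem 2.3(2) is therefore sharp for (1.3) up to logarithmic factors.

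## 4. Conclusion

We added a threshold and nested momentum to the superiorized block ACSP method and kept its convergence under summable perturbations. In fixed dimension and without regularity assumptions, the worst-case exponent of the best residual rises from $1/2$ to $1$. For geometrically decaying perturbations the rate is faster than polynomial. These results concern the order of convergence: the constants are large, and we report no numerical experiments. The rate proofs need $\theta>0$, and we do not know the optimal dependence of the exponents on $n$.
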